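\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sens}{\mathsf{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{A constant number of gradient calls matches every stable adversarial attack, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack network replaces the inner maximization of adversarial training by a trained function of the input. The existing size bound for approximating a piece-wise smooth ideal attack is exponential in the dimension of the data. We remove this dependence. For each accuracy and noise level we construct one fixed recursion, with $K$ calls to the gradient of the model and only bias vectors to train, which can be made as strong as every noise-stable attack. The number $K$ and all scalar coefficients are the same for every dimension, every convex perturbation set and every smooth model. No concavity is assumed. The data may be Gaussian with any covariance, or may come from an invertible generative model. For Gaussian data the converse also holds, so stability characterizes when the ideal attack can be matched in this way. For stable ideal attacks, adversarial training against our network needs a sample size that is nearly linear in the dimension and in the number of model parameters. The constant $K$ is very large, so the result is structural and not a practical algorithm.
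\end{abstract}

\section{Introduction}

The predictions of a neural network can be overturned by small changes to its input \cite{Szegedy,Goodfellow}. Adversarial training responds by minimizing the loss under the worst admissible perturbation \cite{Madry}. That perturbation is the solution of a nonconcave maximization problem, and there is one such problem for each input. Gradient ascent solves it when a large penalty makes it concave \cite{Sinha}. Otherwise it can fail, and it can be improved by sharing information between inputs \cite{Brenier}.

One way to share information is to train a second network that outputs the perturbation \cite{Xiao,Hamm,Bose}. Haldar and Song \cite{HS} proposed a theory for this approach. They argue that the ideal attack is a piece-wise H\"older function of the input. They then approximate such a function to accuracy $\epsilon$ by a ReLU network with $O(\epsilon^{-d/\omega})$ weights, where $\omega$ is the smoothness and $d$ is the intrinsic dimension of the data. The resulting training rate is at best $n^{-2/(2+d/\omega)}$. These bounds lose their force once $d$ is much larger than $\omega$. For Gaussian data one can instead truncate a Hermite expansion, but this takes about $d^k$ coefficients per output, with $k\to\infty$ as $\epsilon\to0$.

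Both approaches treat the attack as an arbitrary regular function. However, an attack solves an optimization problem whose gradient is available to the attacker. Learned optimizers use this gradient and work well in experiments \cite{Jiang,Xiong}. We show that it removes the curse of dimensionality. Our attacks are unrolled iterations in the sense of \cite{Gregor}. In the next definition $F$ is the loss as a function of the input, $\Pi$ is the projection onto the perturbation set, and $g$ maps a Gaussian vector in $\R^d$ to an input in $\R^D$.

\begin{definition}[Gradient networks]\label{def:net}
A \emph{design} of depth $K$ consists of real numbers $\kappa>0$, $a_j$ for $j\le K$, and $c_{ji}$ for $i<j\le K+1$. Its trainable parameters are the \emph{biases} $b=(p_1,\dots,p_K,q_1,\dots,q_{K+1})$, where $p_j\in\R^d$ and $q_j\in\R^D$. On input $x$ the network computes
\[
x_j=g\big(a_jg^{-1}(x)+p_j\big),\qquad u_j=q_j+\sum_{i<j}c_{ji}h_i,\qquad h_j=\nabla F(x_j+u_j)-\kappa(u_j-\Pi u_j),
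\]
and it outputs $\lambda_b(x)=\Pi u_{K+1}$.
\end{definition}

For Gaussian data $g$ is affine, so $x_j$ is $a_jx$ plus a constant vector and no generative model is needed. One evaluation then costs $K$ backpropagation passes, $K+1$ projections and $O(K^2D)$ further operations. The biases do not depend on the input, like the universal perturbations of \cite{Moosavi}.

\subsection{Contribution}
Our main result is Theorem \ref{thm:main}. It gives a single design, independent of the dimension and the model, that is as strong as every noise-stable attack. The competing attack may be discontinuous and may need a network of any size. At each fixed accuracy, the number of trained parameters needed to match a piece-wise H\"older attack drops from $\epsilon^{-d/\omega}$ to $O(d+D)$ (Corollary \ref{cor:holder}). We also prove a converse (Corollary \ref{cor:converse}) and a training bound with no dimension in its exponent (Theorem \ref{thm:train}). Proposition \ref{prop:needed} shows that the gradient calls, the biases and the stability assumption are all needed.

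These results rest on Theorem \ref{thm:recon}, which concerns nonconcave variational problems on Gaussian space. It says that a maximizer can be reconstructed from its values at a bounded number of random points. Unrolling and nested Monte Carlo averaging have been used before to avoid the curse of dimensionality for elliptic equations \cite{Marwah,Beck}. Those works use convexity or a contraction, and their solutions are unique. Our problems may have exponentially many maximizers. Montanari and Wein \cite{MW} proved that a first-order method matches all constant-degree polynomials in rank-one matrix estimation. Their method needs no stored vectors but is specific to that model. We use stored vectors and allow an arbitrary smooth objective.

\subsection{Problem definition / Notation}
We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle U,V\rangle=\E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$. Observations are pairs $(x,y)\in\R^D\times\mathcal Y$ with $\mathcal Y$ finite. An attack may use the label, so until Section \ref{sec:train} we fix $y$ and work with the conditional law of $x$.

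We assume that $x=g(\zeta)$ with $\zeta\sim\mathcal N(0,I_d)$, where $g$ is Borel and has a Borel left inverse $g^{-1}$ almost surely. Examples are Gaussian laws, the uniform law on $[0,1]^D$, and normalizing flows. Theorem \ref{thm:main} needs no regularity of $g$. For Gaussian data we always take $g$ affine.

The perturbation set $\Delta\subset\R^D$ is compact and convex and contains $0$. It can be any $\ell_p$ ball with $1\le p\le\infty$. We choose the unit of length so that $\Delta$ lies in the Euclidean unit ball, and $\Pi$ is the Euclidean projection onto $\Delta$. For a model $f$ and a loss $\mathcal L$, put $F(x)=\mathcal L(f(x),y)$.

\begin{definition}[Smooth loss]
$F:\R^D\to\R$ is \emph{smooth} if $|\nabla F|\le1$ and $\nabla F$ is $1$-Lipschitz.
\end{definition}

If the two bounds hold with a constant $\beta$ in place of $1$, we apply our results to $F/\beta$. As an example, take a network $m^{-1}\sum_{i\le m}\pm\sigma((Wx)_i)$ with $\sigma',\sigma''$ bounded and $\|W\|_{op}^2=O(m/D)$. Under the logistic loss and an $\ell_\infty$ attack of fixed radius per coordinate, $\beta$ is bounded independently of $m$ and $D$.

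\begin{definition}[Gain and sensitivity]
An \emph{attack} is a Borel map $\lambda:\R^D\to\Delta$. Its gain, and the gain of the ideal attack, are
\[
\Gamma(\lambda)=\E\big[F(x+\lambda(x))-F(x)\big],\qquad \Gamma^*=\E\Big[\max_{u\in\Delta}F(x+u)-F(x)\Big].
\]
Let $\zeta'$ be an independent copy of $\zeta$ and put $x^t=g(e^{-t}\zeta+\sqrt{1-e^{-2t}}\,\zeta')$. The \emph{sensitivity} of $\lambda$ at noise level $t$ is $\Sens_t(\lambda)=\|\lambda(x)-\lambda(x^t)\|$.
\end{definition}

Informally, an attack is stable if $\Sens_t(\lambda)$ is small at a level $t$ that does not shrink with the dimension.

\section{Best stable attack}

We look for a strong stable attack by subtracting a small multiple of the Dirichlet energy $\cE(T)=\E\|\nabla T(\zeta)\|_{HS}^2$ from the objective. Appendix \ref{app:def} recalls the Sobolev space $H^1$ and the operator $N$, which multiplies the Hermite component of degree $k$ by $k$.

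\subsection{The regularized problem}

\begin{definition}[Instance]
Let $\eta\in(0,1]$. An \emph{$\eta$-instance} is a tuple $(d,D,\Psi,T)$ with the following properties.
\begin{itemize}
\item $\Psi:\R^d\times\R^D\to\R$ is Borel and $\Psi(\zeta,0)=0$.
\item $G(\zeta,u)=\nabla_u\Psi(\zeta,u)$ is $1$-Lipschitz in $u$, and $|G(\zeta,0)|\le1$.
\item $T:\R^d\to\R^D$ satisfies $\|T\|\le2$ and maximizes over $H^1$ the functional
\[
J(T)=\E\Psi(\zeta,T(\zeta))-\frac\eta2\cE(T).
\]
\end{itemize}
\end{definition}

We start with some intuition, which is not used in the proofs. The maximizer solves
\begin{equation}\label{eq:EL}
\eta NT=G(\zeta,T).
\end{equation}
For a linear loss with a quadratic penalty, $\Psi=h(\zeta)\cdot u-|u|^2/2$, this gives $T=(1+\eta N)^{-1}h$. That is an average of gradients at noisy copies of the input. Monte Carlo computes it with a number of samples that does not depend on the dimension.

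In general \eqref{eq:EL} has many solutions, and iteration need not find the best one. The \emph{derivative} of the best solution behaves much better. Suppose that $\Psi$ is twice differentiable, put $H=\nabla_u^2\Psi(\zeta,T)$, and differentiate \eqref{eq:EL} in a direction $w$. Differentiation lowers the Hermite degree by one, so
\begin{equation}\label{eq:pull}
(\eta N-H+\eta)\,\partial_wT=\nabla_\zeta G(\zeta,T)\,w.
\end{equation}
Maximality gives $\eta N-H\succeq0$. Hence the operator in \eqref{eq:pull} is at least $\eta$, however far $\Psi$ is from concave. Once $T$ is known, a convergent iteration therefore finds $\partial_wT$, and it never looks up $T$ at a point that depends on $w$.

\subsection{Reconstruction from finitely many values}

Fix an infinite list of independent $\mathcal N(0,I_d)$ vectors, called \emph{variables}. Two of them are $\zeta$ and $w$.

\begin{definition}[Expressions]
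A \emph{point} is a finite linear combination of variables whose squared coefficients sum to $1$. \emph{Expressions} are the finite formulas generated by three rules:
\begin{itemize}
\item $0$ and $T(\ell)$ are expressions, for each point $\ell$;
\item a linear combination of expressions with real scalar coefficients is an expression;
\item if $U$ is an expression and $\ell$ is a point, then $G(\ell,U)$ is an expression.
\end{itemize}
For a finite set $S$ of variables, an expression is \emph{$S$-blind} if no variable of $S$ occurs in an argument of $T$.
\end{definition}

An expression is a formula that makes no reference to $d$, $D$ or $\Psi$. In each instance it evaluates to a random vector in $\R^D$. The next lemma is the rigorous form of \eqref{eq:pull}. It assumes no second derivative in $u$ and no regularity in $\zeta$.

\begin{lemma}\label{lem:deriv}
For all $\eta\in(0,1]$ and $\alpha>0$ there is a $\{w\}$-blind expression $U$ such that $\|U-\nabla T(\zeta)w\|\le\alpha$ in every $\eta$-instance.
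\end{lemma}

Each Hermite component of a function is determined by the next lower component of its derivative. The component of degree zero is an expectation, which can be estimated from independent samples. An induction on the degree leads to the following theorem.

\begin{theorem}[Reconstruction]\label{thm:recon}
For all $\eta\in(0,1]$ and $\alpha>0$ there is a $\{\zeta\}$-blind expression $U$ such that $\|U-T(\zeta)\|\le\alpha$ in every $\eta$-instance.
\end{theorem}

The values of $T$ that occur in $U$ do not depend on the input $\zeta$, so they can be stored in advance. They will be the biases of the attack network.

\begin{remark}[Origins of the argument]
Combining the differentiated equation with the second variation is classical for stable solutions of semilinear equations \cite{CH,Matano}. The extra $\eta$ in \eqref{eq:pull} arises as in the pull-through formula of field theory \cite{Rosen}. Recovering Hermite components from expected derivatives is Stroock's formula \cite{Stroock}. Selecting one of many solutions by its values at random points is reminiscent of local list decoding \cite{STV}.
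\end{remark}

\section{Stable attacks and their approximation}

\begin{theorem}[Dimension-free approximation]\label{thm:main}
For all $\epsilon,t\in(0,1]$ there are a design and a number $\rho$, depending only on $(\epsilon,t)$, with the following property. For all $d$, $D$, $g$, $\Delta$ and every smooth $F$, there are biases $b$ with $|p_j|\le\rho\sqrt d$ and $|q_j|\le\rho$ such that
\[
\Gamma(\lambda_b)\ \ge\ \Gamma(\lambda)-\Sens_t(\lambda)-\epsilon\qquad\text{for every attack }\lambda.
\]
\end{theorem}

The theorem compares gains, which is what adversarial training requires. It does not say that $\lambda_b$ is close to $\lambda$ as a function. We now apply it to quantitative versions of the function class of \cite{HS}. For Gaussian data with covariance $\Sigma$, note that $\cE(g)=\tr\Sigma$.

\begin{corollary}[Piece-wise H\"older attacks]\label{cor:holder}
For all $\epsilon,\omega\in(0,1]$ and $A\ge1$ there is a design, depending only on $(\epsilon,\omega,A)$, with the following property. Let $F$ be smooth and $\cE(g)\le A$. Let $\lambda$ be an attack that satisfies $|\lambda(x)-\lambda(x')|\le A|x-x'|^\omega$ on each piece of a Borel partition $E_1,\dots,E_m$ of $\R^D$.
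\begin{enumerate}
\item[(a)] If the Gaussian perimeters of the sets $\{\zeta:g(\zeta)\in E_i\}$ sum to at most $A$, then $\Gamma(\lambda_b)\ge\Gamma(\lambda)-\epsilon$ for some $b$.
\item[(b)] If the data are Gaussian and $\omega=1$, then for pieces of any shape there is $b$ with
\[
\Gamma(\lambda_b)\ge\Gamma(\lambda)-\epsilon-(1+A)\sqrt{2\|\Sigma\|_{op}\log m}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{lem:gauss}(i) gives $\|x-x^t\|^2\le2At$. By Ledoux's inequality \cite{Ledoux}, the probability that $\zeta$ lies in a set and its noisy copy does not is at most $\sqrt{t/\pi}$ times the Gaussian perimeter of the set. In case (a), Jensen's inequality then gives $\Sens_t(\lambda)^2\le A^2(2At)^\omega+4A\sqrt t$. Choose $t$ to make this at most $\epsilon^2/4$, and apply Theorem \ref{thm:main} with $\epsilon/2$.

For (b), extend $\lambda|_{E_i}$ to $\R^D$ by Kirszbraun's theorem and compose with $\Pi$. This gives an $A$-Lipschitz attack $\lambda_i$. The function $F(x+\lambda_i(x))$ is $(1+A)\|\Sigma\|_{op}^{1/2}$-Lipschitz in $\zeta$. Gaussian concentration and the maximal inequality give $\Gamma(\lambda)\le\max_i\Gamma(\lambda_i)+(1+A)\sqrt{2\|\Sigma\|_{op}\log m}$. Apply (a) to the best $\lambda_i$, with a single piece.
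\end{proof}

Thus a piece-wise H\"older ideal attack is matched with $K(d+D)+D$ trained parameters, where $K$ does not depend on the dimension. For $\Sigma=I_D/D$, part (b) allows $e^{o(D)}$ pieces. The next corollary shows that stability is exactly the right condition.

\begin{corollary}[Characterization]\label{cor:converse}
Consider any family of problems, of unrestricted dimensions, with smooth losses and Gaussian data satisfying $\tr\Sigma\le A$. Call an attack $\epsilon$-ideal if its gain is at least $\Gamma^*-\epsilon$. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $t\in(0,1]$ such that every problem has an $\epsilon$-ideal attack with $\Sens_t\le\epsilon$.
\item[(ii)] For each $\epsilon>0$ there is a design such that every problem has an $\epsilon$-ideal gradient network of that design.
\item[(iii)] For each $\epsilon>0$ there is $L$ such that every problem has an $\epsilon$-ideal $L$-Lipschitz attack.
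\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii). For Gaussian data $x_j$ is $|a_j|$-Lipschitz in $x$. By induction on the layers, $\lambda_b$ is Lipschitz with a constant that depends only on the design, so (ii) implies (iii). An $L$-Lipschitz attack has $\Sens_t\le L\sqrt{2At}$, so (iii) implies (i).
\end{proof}

\section{Convergence of Adversarial training}\label{sec:train}

Let the models $f_\theta$ be indexed by $\Theta\subset[-1,1]^W$, and put $F_{\theta,y}(x)=\mathcal L(f_\theta(x),y)$. Each class has a known generator $g_y$. Fix $\epsilon,t\in(0,1]$ and take the design of Theorem \ref{thm:main}. The attacker has one set of biases for each class, subject to the bounds in that theorem. We write $b$ for the whole collection and $\lambda_{\theta,b}(x,y)$ for the resulting attack. Define
\[
\cR(\theta,b)=\E F_{\theta,y}\big(x+\lambda_{\theta,b}(x,y)\big),\qquad \cR(\theta)=\E\max_{u\in\Delta}F_{\theta,y}(x+u).
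\]
Let $\cR_n(\theta,b)$ be the empirical version of $\cR(\theta,b)$ on $n\ge2$ independent observations. As in \cite{HS}, we study the sequential mini-max estimator with an optimization tolerance $\tau_n$:
\[
\cR_n(\theta,\hat b^\theta)\ge\sup_b\cR_n(\theta,b)-\tau_n\quad\text{for all }\theta,\qquad
\cR_n(\hat\theta,\hat b^{\hat\theta})\le\inf_\theta\cR_n(\theta,\hat b^\theta)+\tau_n.
\]

\begin{theorem}[Training bound]\label{thm:train}
Assume the following, for some $A\ge1$.
\begin{itemize}
\item A0: Each $F_{\theta,y}$ is smooth and takes values in $[0,1]$.
\item A1: Each $g_y$ is $A$-Lipschitz, and $F_{\theta,y}(x)$ and $\nabla_xF_{\theta,y}(x)$ are $A$-Lipschitz in $\theta$.
\item A2: For each $(\theta,y)$ some attack satisfies $\Gamma(\lambda)-\Sens_t(\lambda)\ge\Gamma^*-\epsilon$.
\end{itemize}
Put $M=W+|\mathcal Y|(d+D)$. There is $C$, depending only on $(\epsilon,t)$, such that with probability at least $1-1/n$ both
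\[
\cR(\hat\theta)-\inf_\theta\cR(\theta)\qquad\text{and}\qquad\sup_\theta\big[\cR(\theta)-\cR(\theta,\hat b^\theta)\big]
\]
are at most
\[
2\epsilon+2\tau_n+C\sqrt{\frac{M\log(nAM)}{n}}.
\]
\end{theorem}

\begin{remark}
The first quantity is the excess risk of the trained model under the ideal attack. The second is the shortfall of the trained attacker. Assumption A2 takes the place of the piece-wise H\"older assumption of \cite{HS}. It holds with a dimension-free $t$ when the ideal attacks are as in Corollary \ref{cor:holder}(a). We need no variance condition, but our model class is parametric while theirs is a H\"older class.
\end{remark}

\section{Discussion and conclusion}

\subsubsection*{What cannot be removed}
Theorem \ref{thm:main} uses the gradient of the model, uses stored vectors, and competes only with stable attacks. Elementary examples show that each feature is needed.

\begin{proposition}\label{prop:needed}
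Let $x\sim\mathcal N(0,I_D/D)$, let $\Delta$ be the Euclidean ball of radius $\delta$, and let $D$ be large. The constants below do not depend on $D$.
\begin{enumerate}
\item[(a)] For each $k\ge2$ there are $\delta,c>0$ with the following property. For every set $\Lambda$ of at most $\exp(cD^k)$ attacks, there is a smooth $F$ on which some $1$-Lipschitz attack has gain at least $\max_{\Lambda}\Gamma+c$.
\item[(b)] For $\delta=1/4$ there is $c>0$ with the following property. Consider any procedure that receives $cD$ bits of advice about $F$ and makes at most $e^{cD}$ queries to $(F,\nabla F)$ per input. There is a smooth $F$ on which its gain is at most $o(1)$, while a constant attack has gain at least $c$.
\item[(c)] For $\delta=1/4$ there are $c>0$ and a smooth $F$ with $\Gamma^*\ge c$ on which every attack with Lipschitz constant $o(\sqrt D)$ has gain at most $o(1)$.
\end{enumerate}
\end{proposition}

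By (a), a class of attacks fixed independently of the model cannot satisfy Theorem \ref{thm:main} with metric entropy $C(\epsilon,t)D^{k}$ for any fixed $k$. By (b), projected gradient ascent with polynomially many steps and restarts cannot satisfy it either.

\subsubsection*{Other random optimization problems}
The proof of Theorem \ref{thm:main} uses $F(g(\zeta)+u)$ only as a Borel function $\Phi(\zeta,u)$ that is smooth in $u$. It therefore applies to every such objective, with calls to $\nabla_u\Phi(a_j\zeta+p_j,u_j)$. If $P$ is a polynomial map of degree $k$, then $\Pi\circ P$ has sensitivity at most $\sqrt{2kt}\,\|P\|$. So for every smooth optimization problem with Gaussian input, a first-order method with boundedly many steps and stored vectors matches all polynomial algorithms of bounded degree and bounded norm.

\subsubsection*{Conclusion}
For a smooth model, everything that a stable attack can achieve is available from a bounded number of gradient calls and stored vectors. Three limitations remain. First, we have not tracked the dependence of $K$ on $(\epsilon,t)$, and the nested constructions make it far too large for practice. In a fixed dimension with $\epsilon\to0$, we do not improve on \cite{HS}. Second, finding the biases is a nonconcave problem, and the example behind Proposition \ref{prop:needed}(b) shows that it can take exponentially many queries. This cost is paid once per model and not once per input. Third, for non-Gaussian data the network needs the generator and its inverse.

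\appendix
\section{Additional definitions}\label{app:def}

\subsection{Gaussian calculus}
The facts in this subsection are standard \cite{Janson}. A square-integrable function $U(\zeta)$ has an orthogonal Hermite expansion $U=\sum_{k\ge0}\pi_kU$. We have
\[
NU=\sum_kk\,\pi_kU,\qquad \cE(U)=\sum_kk\|\pi_kU\|^2,\qquad P_tU=\sum_ke^{-kt}\pi_kU=\E_{\zeta'}U\big(e^{-t}\zeta+\sqrt{1-e^{-2t}}\,\zeta'\big).
\]
The space $H^1$ consists of the $U$ with $\cE(U)<\infty$. It embeds compactly in $L^2$, because each $\pi_k$ has finite rank. We write $\partial_wU=\nabla U(\zeta)w$. If $U$ depends on several variables, $\pi_k$ always acts on $\zeta$ with the others frozen.

For functions $v(\zeta,w)$, let $\mathbf N=N_\zeta+N_w$ and $\mathbf P_t=e^{-t\mathbf N}$. Put
\[
\|v\|_1^2=\cE_\zeta(v)+\cE_w(v)=\E\|\nabla_\zeta v\|_{HS}^2+\E\|\nabla_wv\|_{HS}^2,
\]
and let $\langle\cdot,\cdot\rangle_1$ be the associated bilinear form. Write $\zeta_s=\zeta\cos s+w\sin s$ and $(R_sv)(\zeta,w)=v(\zeta_s,\,w\cos s-\zeta\sin s)$. The operators $R_s$ form a unitary group on $L^2$ that commutes with $\mathbf N$.

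\subsection{Function classes}
Fix $\eta$. From now on ``uniformly'' means uniformly over all $\eta$-instances.

\begin{definition}[The class $\cP(S)$]
A \emph{rule} assigns to each $\eta$-instance a square-integrable $\R^D$-valued function of a fixed finite set of variables. The class $\cP(S)$ consists of the rules that are uniform limits, in the norm $\|\cdot\|$, of $S$-blind expressions.
\end{definition}

In this language, Lemma \ref{lem:deriv} says that $\partial_wT\in\cP(\{w\})$, and Theorem \ref{thm:recon} says that $T(\zeta)\in\cP(\{\zeta\})$. Since $\|T(\ell)\|\le2$ and $\|G(\ell,U)\|\le1+\|U\|$, each member of $\cP(S)$ has uniformly bounded norm. Also $\cP(S')\subset\cP(S)$ when $S\subset S'$.

\section{Supporting results}

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $|s|\le1/2$ and $k\ge1$. The following hold whenever the right sides are finite, with $C_k$ depending only on $k$.
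\begin{enumerate}
\item[(i)] If the coefficient vectors of two points $\ell,\ell'$ are at distance $h$, then $\|U(\ell)-U(\ell')\|^2\le h^2\cE(U)$.
\item[(ii)] $\|U(\zeta_s)-U(\zeta)-s\,\partial_wU\|\le s^2\|NU\|$.
\item[(iii)] $\|R_sv-v\|^2\le2|s|\,\|v\|_1^2$.
\item[(iv)] $\|\pi_{k-1}[U(\zeta_s)-U(\zeta)]-s\,\partial_w\pi_kU\|\le C_ks^2\|U\|$.
\item[(v)] If $Y(\zeta,w)=\partial_w\pi_kU$, then $\E_wY\big(\frac{\zeta+w}{\sqrt2},\frac{\zeta-w}{\sqrt2}\big)=k2^{-k/2}\pi_kU(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Closure properties]\label{lem:closure}
Let $S$ and $S'$ be finite sets of variables.
\begin{enumerate}
\item[(a)] $\cP(S)$ is closed under linear combinations, under $V\mapsto G(\ell,V)$ for every point $\ell$, and under uniform limits.
\item[(b)] Let $V(\xi_1,\dots,\xi_r)\in\cP(S)$, and let $\ell_1,\dots,\ell_r$ be points with orthonormal coefficient vectors. Suppose that $\ell_i$ contains no variable of $S'$ whenever $\xi_i\notin S$. Then $V(\ell_1,\dots,\ell_r)\in\cP(S')$.
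\item[(c)] If $V\in\cP(S)$ and $\xi$ is a variable, then $\E_\xi V\in\cP(S\cup\{\xi\})$.
\item[(d)] Let $Q=\mathbf N^{-1}(I-\E_w)$. If $V(\zeta,w)\in\cP(\{w\})$, then $QV\in\cP(\{w\})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Optimality conditions]\label{lem:opt}
Put $B=3/\eta$. In every $\eta$-instance, equation \eqref{eq:EL} holds and $\cE(T)^{1/2}\le\|NT\|\le B$. Moreover, for all $\phi\in H^1$,
\begin{equation}\label{eq:second}
\E\big[\Psi(\zeta,T+\phi)-\Psi(\zeta,T)-G(\zeta,T)\cdot\phi\big]\le\frac\eta2\cE(\phi).
\end{equation}
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Write $U_n=\pi_nU$. For (i), the two points have correlation $r=1-h^2/2$. The left side equals $2\sum_n(1-r^n)\|U_n\|^2$, and $1-r^n\le n(1-r)$.

For (ii) and (iv) we use the Hermite addition formula
\[
U_n(\zeta_s)=\sum_{j=0}^n(\cos s)^{n-j}(\sin s)^j\,U_{n,j}(\zeta,w).
\]
Here $U_{n,j}$ has Hermite degree $n-j$ in $\zeta$ and $j$ in $w$, and $\|U_{n,j}\|^2=\binom nj\|U_n\|^2$. The first two terms are $U_{n,0}=U_n$ and $U_{n,1}=\partial_wU_n$.

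The second derivative of $s\mapsto R_sU_n$ at $0$ is $-nU_n+2U_{n,2}$, whose norm is at most $\sqrt3\,n\|U_n\|$. By unitarity, the second derivative has the same norm at every $s$. Taylor's formula and orthogonality of different total degrees give (ii).

The function inside the norm in (iv) equals
\[
\big((\cos s)^{k-1}-1\big)U_{k-1}+\big((\cos s)^{k-1}\sin s-s\big)U_{k,1}+(\cos s)^{k-1}\sum_{j\ge2}(\sin s)^j\,U_{k-1+j,j}.
\]
Each of the three terms has norm at most $C_ks^2\|U\|$, since $\sum_j\binom{k-1+j}{j}^{1/2}2^{-j}<\infty$.

For (iii), suppose that $v$ has total Hermite degree $n$. Then $R_sv$ is a trigonometric polynomial in $s$ of degree at most $n$. So the eigenvalues of $R_s$ on this subspace are of the form $e^{ijs}$ with $|j|\le n$. Now use $|e^{ijs}-1|^2\le\min(4,n^2s^2)\le2n|s|$ and sum over $n$.

For (v), let $e_a(\zeta)=\exp(a\cdot\zeta-|a|^2/2)$, so that $\partial_we_a=(a\cdot w)e_a(\zeta)$. With $r=2^{-1/2}$, the substitution and the expectation in (v) turn this into
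\[
(r\,a\cdot\zeta-r^2|a|^2)\,e_{ra}(\zeta)=r\frac{\partial}{\partial r}e_{ra}(\zeta)=\sum_kkr^k\pi_ke_a.
\]
Compare the terms of degree $k$ in $a$. The functions $\pi_ke_a$ span the range of $\pi_k$, so (v) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Part (a) holds because $G$ is $1$-Lipschitz in its second argument.

For (b), take an $S$-blind expression close to $V$. Substitute $\ell_i$ for $\xi_i$, and substitute distinct unused variables outside $S'$ for its other variables. The substituted vectors are again independent standard Gaussians. Hence points become points and the error is unchanged. The hypothesis makes the new expression $S'$-blind.

For (c), form $m$ copies of $V$, replacing $\xi$ by a different unused variable in each. By (b), every copy lies in $\cP(S\cup\{\xi\})$. Given the remaining variables, the copies are independent with mean $\E_\xi V$. Their average is therefore within $\|V\|/\sqrt m$ of $\E_\xi V$, and this tends to zero uniformly.

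For (d), the rule $\mathbf P_tV$ is obtained by mixing $\zeta$ and $w$ with two unused variables and averaging over those. So (b) and (c) give $\mathbf P_t(I-\E_w)V\in\cP(\{w\})$. On the range of $I-\E_w$ the eigenvalues of $\mathbf N$ are integers $n\ge1$, and
\[
\sup_{n\ge1}\Big|\frac1n-h\sum_{j=1}^me^{-njh}\Big|\le h+e^{-mh}.
\]
Hence $h\sum_{j\le m}\mathbf P_{jh}(I-\E_w)V$ tends uniformly to $QV$ as $h\to0$ and $mh\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
The first variation of $J$ gives $\langle G(\zeta,T),\phi\rangle=\eta\,\cE(T,\phi)$ for all $\phi\in H^1$, where $\cE(\cdot,\cdot)$ is the bilinear form of $\cE$. Testing with Hermite polynomials gives \eqref{eq:EL}. Thus $\eta\|NT\|\le1+\|T\|\le3$. Expanding $J(T+\phi)\le J(T)$ and using the first variation gives \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
We replace the Hessian in \eqref{eq:pull} by finite differences. At a single scale these need not inherit the bound that maximality gives, so we average over many scales.

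\textbf{Step 1: the iteration.} Let $\mathcal V$ be the Hilbert space of functions $v(\zeta,w)$ with $\E_wv=0$ and $\|v\|_1<\infty$. Every Hermite component of such a $v$ has degree at least one in $w$, so
\begin{equation}\label{eq:gap}
\cE_\zeta(v)+\|v\|^2\le\|v\|_1^2.
\end{equation}
The operator $Q$ maps $L^2$ into $\mathcal V$. It satisfies $\|Qh\|_1\le\|h\|$, and $\langle Qh,v\rangle_1=\langle h,v\rangle$ for $v\in\mathcal V$.

Put $c=\eta^2/4$ and $m=\lceil2/c\rceil$, and take $s_0>0$ with $3\sqrt{s_0}\le c$. Let $\avg$ denote the average over the $m^2$ scales $s=s_0e^{-j/m}$, $0\le j<m^2$. Define
\[
\mathcal A(u)=\eta u-\avg\ s^{-1}Q\,G\big(\zeta_s,T(\zeta)+su\big),\qquad u_0=0,\qquad u_{n+1}=u_n-\frac c4\mathcal A(u_n).
\]
These formulas evaluate $T$ only at $\zeta$. By Lemma \ref{lem:closure}(a) and (d), each $u_n$ belongs to $\cP(\{w\})$. It remains to show that $u_n$ is uniformly close to $\partial_wT$ when $s_0$ is small and $n$ is large.

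\textbf{Step 2: an approximate zero of $\mathcal A$.} Let $\bar u=\avg\ s^{-1}(I-\E_w)T(\zeta_s)$, which lies in $\mathcal V$. Apply $I-\E_w$ to the estimate in Lemma \ref{lem:gauss}(ii) and average over $s$. This gives the first bound below, and a second use of that estimate gives the other:
\begin{equation}\label{eq:ubar}
\|\bar u-\partial_wT\|\le Bs_0,\qquad \|T(\zeta)+s\bar u-T(\zeta_s)\|\le2Bs_0s\quad(0<s\le s_0).
\end{equation}
Since $R_s$ commutes with $\mathbf N$, equation \eqref{eq:EL} gives $G(\zeta_s,T(\zeta_s))=\eta\mathbf N[T(\zeta_s)]$. Therefore $\eta\bar u=\avg\ s^{-1}Q\,G(\zeta_s,T(\zeta_s))$. For $v\in\mathcal V$ put
\[
H_s(v)=\frac{G(\zeta_s,T(\zeta_s)+sv)-G(\zeta_s,T(\zeta_s))}{s},\qquad \mathcal B(v)=\eta v-\avg\ QH_s(v).
\]
The Lipschitz property of $G$ and \eqref{eq:ubar} now give
\begin{equation}\label{eq:AB}
\|\mathcal A(\bar u+v)-\mathcal B(v)\|_1\le2Bs_0,\qquad\|\mathcal B(v)\|_1\le2\|v\|_1.
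\end{equation}

\textbf{Step 3: coercivity.} We claim that
\begin{equation}\label{eq:coercive}
\langle\mathcal B(v),v\rangle_1\ge c\|v\|_1^2\qquad\text{for all }v\in\mathcal V.
\end{equation}
The left side is $\eta\|v\|_1^2-X$, where $X=\avg\langle H_s(v),v\rangle$. The Lipschitz property gives $X\le\|v\|^2$.

Let $D_s(v)=s^{-1}[G(\zeta,T(\zeta)+sv)-G(\zeta,T(\zeta))]$. This map is $1$-Lipschitz on $L^2$ and vanishes at $0$. With $\tilde v=R_{-s}v$ we have $H_s(v)=R_sD_s(\tilde v)$, so $\langle H_s(v),v\rangle=\langle D_s(\tilde v),\tilde v\rangle$. By Lemma \ref{lem:gauss}(iii),
\begin{equation}\label{eq:rot}
\big|\langle H_s(v),v\rangle-\langle D_s(v),v\rangle\big|\le2\|v\|\,\|\tilde v-v\|\le3\sqrt{s_0}\,\|v\|_1^2\le c\|v\|_1^2.
\end{equation}
Next define
\[
\varphi(s)=\E\big[\Psi(\zeta,T+sv)-\Psi(\zeta,T)-sG(\zeta,T)\cdot v\big].
\]
Then $\langle D_s(v),v\rangle=\varphi'(s)/s$. The function $\varphi'$ is $\|v\|^2$-Lipschitz and $\varphi(0)=\varphi'(0)=0$, so $|\varphi(s)|\le s^2\|v\|^2/2$. Applying \eqref{eq:second} to $\phi=sv(\cdot,w)$ and averaging over $w$ gives $\varphi(s)\le\frac\eta2s^2\cE_\zeta(v)$. Put $s_1=s_0e^{-m}$ and integrate by parts:
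\[
\frac1m\int_{s_1}^{s_0}\frac{\varphi'(s)}{s}\,\frac{ds}{s}=\frac1m\Big[\frac{\varphi(s)}{s^2}\Big]_{s_1}^{s_0}+\frac2m\int_{s_1}^{s_0}\frac{\varphi(s)}{s^2}\,\frac{ds}{s}\le\frac{\|v\|^2}{m}+\eta\,\cE_\zeta(v).
\]
As a function of $\log s$, the ratio $\varphi'(s)/s$ is $2\|v\|^2$-Lipschitz. Our scales have spacing $1/m$ in $\log s$, so $\avg\varphi'(s)/s$ differs from the left side by at most $\|v\|^2/m$. Combining this with \eqref{eq:rot}, the bound $2/m\le c$, and \eqref{eq:gap}, we obtain
\[
X\le\eta\,\cE_\zeta(v)+2c\|v\|_1^2\le\Big(\eta+\frac{\eta^2}2\Big)\|v\|_1^2-\eta\|v\|^2.
\]
Adding $\eta X\le\eta\|v\|^2$ gives $(1+\eta)X\le(\eta+\eta^2/2)\|v\|_1^2$. Hence
\[
\eta\|v\|_1^2-X\ge\frac{\eta^2}{2(1+\eta)}\|v\|_1^2\ge c\|v\|_1^2,
\]
which is \eqref{eq:coercive}.

\textbf{Step 4: convergence.} By \eqref{eq:AB} and \eqref{eq:coercive}, $\|v-\frac c4\mathcal B(v)\|_1^2\le(1-c^2/4)\|v\|_1^2$. Taking $v=u_n-\bar u$ gives
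\[
\|u_{n+1}-\bar u\|_1\le(1-c^2/8)\|u_n-\bar u\|_1+cBs_0/2.
\]
We also have $\|\bar u\|_1\le B/s_1$. Together with \eqref{eq:ubar}, this yields
\[
\|u_n-\partial_wT\|\le(1-c^2/8)^n\frac B{s_1}+\frac{4Bs_0}{c}+Bs_0.
\]
The right side does not depend on the instance. It can be made arbitrarily small by choosing first $s_0$ and then $n$. Thus $\partial_wT\in\cP(\{w\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recon}]
We prove the following by induction on $k$:
\begin{equation}\label{eq:induct}
\text{for every finite $S$ and every }V\in\cP(S),\qquad \pi_kV\in\cP(S\cup\{\zeta\}).
\end{equation}
For $k=0$ this is Lemma \ref{lem:closure}(c). Let $k\ge1$. Since $\pi_k$ is a contraction, we may assume that $V$ is an $S$-blind expression. Choose a variable $w$ that is not in $S\cup\{\zeta\}$ and does not occur in $V$. For $0<s\le1/2$, let $V^s$ be the expression obtained from $V$ by substituting $\zeta_s$ for $\zeta$.

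\textbf{Step 1: removing $w$ from the arguments of $T$.} Consider an occurrence of $T(\ell)$ in $V$, and let $a\in[-1,1]$ be the coefficient of $\zeta$ in $\ell$. In $V^s$ its argument becomes
\[
\ell^s=\ell+a(\cos s-1)\zeta+a(\sin s)w.
\]
The coefficient vector of $\ell^s$ is within $2s^2$ of that of the point $\ell\cos(as)+w\sin(as)$. So Lemma \ref{lem:gauss}(i) and (ii) give
\[
\big\|T(\ell^s)-T(\ell)-as\,\nabla T(\ell)w\big\|\le3Bs^2.
\]
The point $\ell$ contains no variable of $S\cup\{w\}$. By Lemma \ref{lem:deriv} and Lemma \ref{lem:closure}(b), the rule $T(\ell)+as\,\nabla T(\ell)w$ lies in $\cP(S\cup\{w\})$.

Replace each $T(\ell^s)$ in $V^s$ by this rule, and call the result $\hat V^s$. By Lemma \ref{lem:closure}(a), $\hat V^s\in\cP(S\cup\{w\})$. Since $G$ is $1$-Lipschitz in its second argument, $\|\hat V^s-V^s\|\le C_Vs^2$. The constant $C_V$ depends only on $\eta$ and the formula $V$.

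\textbf{Step 2: lowering the degree.} The rule $(\hat V^s-V)/s$ lies in $\cP(S\cup\{w\})$. By the induction hypothesis,
\[
\pi_{k-1}\frac{\hat V^s-V}{s}\in\cP(S\cup\{\zeta,w\}).
\]
By Step 1 and Lemma \ref{lem:gauss}(iv), this rule is within $(C_V+C_k\|V\|)s$ of $Y=\partial_w\pi_kV$. Letting $s\to0$ shows that $Y\in\cP(S\cup\{\zeta,w\})$.

\textbf{Step 3: undoing the derivative.} In $Y$, substitute $(\zeta+w)/\sqrt2$ for $\zeta$ and $(\zeta-w)/\sqrt2$ for $w$, leaving the other variables alone. Then average over $w$. By Lemma \ref{lem:closure}(b) and (c), the result stays in $\cP(S\cup\{\zeta,w\})$. By Lemma \ref{lem:gauss}(v), it equals $k2^{-k/2}\pi_kV$. This proves \eqref{eq:induct}.

Finally, apply \eqref{eq:induct} with $S=\emptyset$ and $V=T(\zeta)$. Every partial sum $\sum_{k\le n}\pi_kT$ lies in $\cP(\{\zeta\})$. It is within $\|NT\|/n\le B/n$ of $T$, so $T(\zeta)\in\cP(\{\zeta\})$.
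\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\kappa=4/\epsilon$ and $\eta=\epsilon t/(1+\kappa)$. Define
\[
\Phi(\zeta,u)=F(g(\zeta)+u)-F(g(\zeta)),\qquad \Psi(\zeta,u)=\frac{\Phi(\zeta,u)-\frac\kappa2\dist(u,\Delta)^2}{1+\kappa}.
\]
Then $(1+\kappa)G(\zeta,u)=\nabla F(g(\zeta)+u)-\kappa(u-\Pi u)$. Since $I-\Pi$ is $1$-Lipschitz, so is $G(\zeta,\cdot)$. Also $\Psi(\zeta,0)=0$ and $|G(\zeta,0)|\le1$.

\textbf{Existence of a maximizer.} With $r=\dist(u,\Delta)$ we have $(1+\kappa)\Psi\le1+r-2r^2$. So any $T$ with $J(T)\ge J(0)=0$ has $\|\dist(T,\Delta)\|\le1$, hence $\|T\|\le2$, and has bounded energy. A maximizing sequence therefore has a subsequence that converges in $L^2$. The first term of $J$ is continuous on $L^2$, and $\cE$ is lower semicontinuous. The limit $T$ is a maximizer, and $(d,D,\Psi,T)$ is an $\eta$-instance.

\textbf{Strength of the maximizer.} Let $\lambda$ be an attack and put $L=\lambda\circ g$. By convexity, $P_tL$ takes values in $\Delta$. Its energy is at most $\sup_kke^{-2kt}\le1/(2t)$, and
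\[
\|P_tL-L\|^2\le\sum_k(1-e^{-kt})\|\pi_kL\|^2=\tfrac12\Sens_t(\lambda)^2.
\]
Since $\Phi$ is $1$-Lipschitz in $u$,
\[
(1+\kappa)J(T)\ge(1+\kappa)J(P_tL)\ge\Gamma(\lambda)-\Sens_t(\lambda)-\epsilon/4.
\]
We also have $\Phi(\zeta,\Pi u)\ge\Phi(\zeta,u)-r\ge(1+\kappa)\Psi(\zeta,u)-1/(2\kappa)$. Therefore
\begin{equation}\label{eq:strong}
\E\Phi(\zeta,\Pi T(\zeta))\ge\Gamma(\lambda)-\Sens_t(\lambda)-\epsilon/2\qquad\text{for every attack }\lambda.
\end{equation}

\textbf{The network.} Let $U$ be the expression given by Theorem \ref{thm:recon} with $\alpha=\epsilon/4$. It depends only on $(\epsilon,t)$. List its calls to $G$ as $G_1,\dots,G_K$, with inner calls before outer ones. Then
\[
G_j=G\Big(a_j\zeta+p_j,\ q_j+\sum_{i<j}c'_{ji}G_i\Big),\qquad U=q_{K+1}+\sum_{i\le K}c'_{K+1,i}G_i,
\]
where $a_j$ and $c'_{ji}$ are fixed numbers. Each $p_j$ is a combination of variables other than $\zeta$, with $\E|p_j|^2\le d$. Each $q_j$ is a fixed combination of values of $T$, so $\|q_j\|\le C(\epsilon,t)$. Because $U$ is $\{\zeta\}$-blind, $q_j$ does not depend on $\zeta$.

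Take $\rho=\rho(\epsilon,t)$ large. By Markov's inequality, the variables other than $\zeta$ can be fixed so that $\E_\zeta|U-T(\zeta)|^2\le4\alpha^2$, and so that $|p_j|\le\rho\sqrt d$ and $|q_j|\le\rho$ for all $j$. Set $c_{ji}=c'_{ji}/(1+\kappa)$. The network of Definition \ref{def:net} then satisfies $\lambda_b(g(\zeta))=\Pi U$ almost surely. Its gain is within $2\alpha=\epsilon/2$ of the left side of \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Here $C$ denotes constants that depend only on $(\epsilon,t)$. By A1 and induction on the layers, the loss $F_{\theta,y}(x+\lambda_{\theta,b}(x,y))$ is $CA$-Lipschitz in $(\theta,b)$ for each $(x,y)$. The parameters lie in a ball of radius $C\sqrt M$ in dimension at most $CM$. A net of mesh $1/(CAn)$ thus has at most $\exp(CM\log(nAM))$ elements. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
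\[
Z:=\sup_{\theta,b}|\cR_n(\theta,b)-\cR(\theta,b)|\le C\sqrt{M\log(nAM)/n}.
\]
Apply Theorem \ref{thm:main} and A2 to each class. For every $\theta$ this gives
\[
\cR(\theta)\le\sup_b\cR(\theta,b)+2\epsilon\le\cR_n(\theta,\hat b^\theta)+Z+\tau_n+2\epsilon.
\]
The bound on the attacker follows, since $\cR_n(\theta,\hat b^\theta)\le\cR(\theta,\hat b^\theta)+Z$. For the model, use the display at $\hat\theta$. Then note that $\cR_n(\hat\theta,\hat b^{\hat\theta})\le\cR_n(\theta,\hat b^\theta)+\tau_n\le\cR(\theta)+Z+\tau_n$ for every $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
\textbf{(a)} Let $p(z)=D^{-1/2}\sum_{|I|=k}\sigma_Iz^I$, where $z^I=\prod_{i\in I}z_i$ and the $\sigma_I$ are independent random signs. At fixed unit vectors, the symmetric $k$-linear form of $p$ is a Rademacher sum of variance at most $1/D$. A union bound over $1/(2k)$-nets of the sphere shows that its norm is at most $C_k$ with probability $1-o(1)$. We work on this event.

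Let $\chi$ be a fixed radial cutoff that equals $1$ for $|z|\le2$ and $0$ for $|z|\ge3$. Then $F=\chi p/C$ is smooth for some $C=C(k)\ge1$, and $\|C\nabla F(x)-\nabla p(x)\|=o(1)$. The vector fields $\nabla x^I$ are orthogonal in $L^2$, with squared norm $kD^{1-k}$. Hence $\|\nabla p\|^2\to1/(k-1)!$, and $\|\nabla F\|^2\ge2c_1$ for some $c_1=c_1(k)>0$.

Every attack satisfies $|\Gamma(\lambda)-\langle\nabla F,\lambda\rangle|\le\delta^2/2$. So the $\delta$-Lipschitz attack $\delta\nabla F$ has gain at least $2c_1\delta-\delta^2/2$. For a fixed $\lambda\in\Lambda$, Bessel's inequality shows that $\langle\nabla p,\lambda\rangle$ is a Rademacher sum of variance at most $k\delta^2D^{-k}$. It exceeds $c_1\delta/2$ with probability at most $\exp(-c_1^2D^k/(8k))$. For small $c$, some choice of signs therefore gives $\max_\Lambda\Gamma\le c_1\delta+\delta^2/2$. With $\delta=c_1/2$ the difference in gain is at least $c_1^2/4$.

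\textbf{(b)} We use the hidden-direction argument of \cite{NY}. For a unit vector $v$, put $F_v(z)=\phi\big(v\cdot z/\sqrt{1+|z|^2}\big)$. Here $\phi$ is a nondecreasing $C^\infty$ function that is $0$ up to $\delta/4$ and equals $c_2$ from $\delta/2$ on. For a small constant $c_2>0$, $F_v$ is smooth. The constant attack $\delta v$ has gain $c_2-o(1)$, because $\delta/\sqrt{2+\delta^2}>\delta/2$.

Fix the input and any internal randomness of the procedure. Run it with every advice string, answering all queries by zero. The queries and the attacked inputs form at most $2^{cD}(e^{cD}+1)$ points, and they do not depend on $v$. For uniformly random $v$, each lies in the support of $F_v$ with probability at most $e^{-D\delta^2/32}$. For small $c$, with probability $1-o(1)$ none of them does. In that case the true run is one of these runs, and its attacked input has loss zero. Averaging over $v$ proves the claim.

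\textbf{(c)} Let $Z$ be a maximal $\delta$-separated subset of $\R^D$. Let $F$ be a sum of identical nonnegative radial bumps of radius $\delta/4$, each with maximum $c_3$ at a point of $Z$. For a small constant $c_3>0$, $F$ is smooth. Every input is within $\delta$ of $Z$, so the ideal attack always reaches the loss $c_3$.

For an $L$-Lipschitz attack, the sets $\{x:|x+\lambda(x)-z|\le\delta/4\}$, $z\in Z$, are at mutual distance at least $\delta/(2+2L)$. Each lies in a ball of radius $5/16$, so each has probability $o(1)$. Suppose that their union has probability at least a constant $\gamma>0$. Then they can be split into two groups of probability at least $\gamma/3$ each. By Gaussian concentration the two groups are within distance $C_\gamma/\sqrt D$, which is impossible when $L=o(\sqrt D)$. So the expected attacked loss is $o(1)$. This applies to $\lambda=0$ as well, and hence $\Gamma^*=c_3-o(1)$.
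\end{proof}

\end{document}
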